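# A Short Convergence Proof for a Simplex-Based Algorithm for 0-1 Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richard, de Farias and Nemhauser gave a lexicographic cutting plane algorithm that rounds the objective and adds lifted knapsack inequalities derived from tableau rows. They showed that it is finite for rational 0-1 mixed integer programs with bounded variables, once the objective is scaled so that the optimal value is an integer. We give a short, self-contained proof of this theorem. It analyzes no pivot and needs no formula for the lifting coefficients. It applies to every lifting order and bounds the number of cuts.

## 1 Introduction

Gomory [3,4] showed that cuts read from the simplex tableau can solve integer programs in finitely many steps. Crowder, Johnson and Padberg [2] later demonstrated the practical value of facets of knapsack relaxations. Richard, de Farias and Nemhauser [13] joined the two ideas. They relax a tableau row to a mixed 0-1 knapsack constraint and lift the inequality $x_k\le 0$ to a facet. Their main result [13, Theorem 7] is that these cuts, together with rounding of the objective, give a finite algorithm.

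Their proof computes the effect of the first dual simplex pivot after a cut and extracts a sufficient condition on the cut coefficients. It then appeals to the lexicographic bounding argument of Nemhauser and Wolsey [9]. The condition is checked using signs read off from five stages of lifting formulas, most of which are quoted from [14,15].

We replace all of this by two observations.

1. A variable with a nonnegative row coefficient receives a nonnegative lifting coefficient, because setting it to zero preserves the knapsack constraint.
2. Consequently, if the LP solution is cut at its first fractional coordinate, no later solution has the same integer prefix followed by a fractional coordinate in the same unit interval.

There are only finitely many such patterns, so the algorithm stops.

Counting these patterns is not a new device. They are the fractional $L$-classes of Kolokolov [5,6], and the second observation says that the cuts are *regular* in his sense. Nourie and Venta [11] give a related count for Gomory's method. The fact about lexicographic tableaux that we use is standard; see Lee [7, Lemma 3.2] for a recent statement. Lee and Wiegele [8] and Neto [10] give finiteness proofs for other cuts, also with an integral optimal value. Our contribution is the direct passage from the definition of lifting to regularity, which removes both the pivot analysis and the lifting formulas from the proof.

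We consider the problem

$$
\max\{cx : x\in Q\},\qquad Q=\{x\in\{0,1\}^m\times[0,1]^n : Gx\le g\}, \tag{1}
$$

with rational data. We assume that **the optimal value is an integer if $Q\ne\emptyset$**. As in [13], scaling achieves this. Clear denominators and multiply $c$ by $\Delta!$, where the positive integer $\Delta$ bounds the absolute values of the minors of $G$. By Cramer's rule, $cx$ is then an integer at every vertex of $\operatorname{conv}(Q)$.

Section 2 defines the cuts and Section 4 proves finite convergence. These two sections are the whole proof of the main theorem. Section 3 is not needed for it. There we rederive the formula, the facet property and the quadratic running time for the lifting order of [13], so that none of these claims rests on [13,14,15].

## 2 Lifting a Cut from a Tableau Row

Put $x_0=cx$. In the LP relaxation of (1), give a slack variable to every row of $Gx\le g$, every upper bound $x_j\le1$, and every cut added later. Each slack is bounded on the unit cube, so we scale it to lie in $[0,1]$. Slacks are treated as continuous. The slack $1-x_j$ of a binary variable may also be treated as binary; nothing below depends on this choice.

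A feasible basis, with solution $\bar x$ and set $J$ of nonbasic variables, gives the equations

$$
x_i+\sum_{j\in J}a_{ij}x_j=\bar x_i,\qquad i=0,1,\dots,m. \tag{2}
$$

They hold at every feasible point of the LP. For a nonbasic $x_i$, the equation is $x_i-x_i=0$.

Suppose that $1\le k\le m$ and that $f=\bar x_k$ is fractional. Write $a_j=a_{kj}$. Let $K$ be the set of points $(x_k,x_J)$ whose binary coordinates lie in $\{0,1\}$, whose continuous coordinates lie in $[0,1]$, and which satisfy

$$
x_k+\sum_{j\in J}a_jx_j\le f. \tag{3}
$$

Every point of $Q$ that is feasible for the LP gives a point of $K$.

When $x_J=0$, the inequality $x_k\le0$ holds on $K$. We lift it sequentially [12,16]. Fix any order of $J$, and let $K_j$ consist of the points of $K$ at which all variables after $j$ vanish. In that order, let $\alpha_j$ be the largest number for which

$$
x_k+\sum_{i\text{ before }j}\alpha_ix_i+\alpha_jx_j\le0\quad\text{on }K_j. \tag{4}
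$$

If $x_j$ vanishes on $K_j$, put $\alpha_j=0$. Otherwise the largest number exists. Indeed, $\operatorname{conv}(K_j)$ is a polytope, its vertices with $x_j=0$ satisfy (4) by induction, and each other vertex imposes an upper bound on $\alpha_j$.

The result is the *lifted cut*

$$
x_k+\sum_{j\in J}\alpha_jx_j\le0. \tag{5}
$$

It is valid for $K$ and violated by $\bar x$. The cuts of [13] are the lifted cuts for the order described in Section 3.

**Lemma 1.** *If $a_j\ge0$, then $\alpha_j\ge0$.*

*Proof.* Take a point of $K_j$ and reset $x_j$ to $0$. It stays in $K$, so it satisfies the inequality obtained before $j$ was lifted. That inequality does not involve $x_j$. Hence the coefficient $0$ is valid in (4). □

## 3 A Family of Tableau Facets

The formulas in this section are those of [13,15]. We derive them from one exchange argument and the superadditivity of one function.

Let $M_1$ and $N_1$ be the sets of binary and of continuous variables in $J$ with $a_j<0$. Let $N_0$ be the set of the other continuous variables in $J$. Define *weights* $w_k=1$ and $w_j=|a_j|$, write $w(Z)=\sum_{j\in Z}w_j$, and put $r=f+w(M_1)$. Divide the remaining binary variables of $J$ into

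$$
M_0^<=\{j: w_j\le r\},\qquad M_0^>=\{j: r<w_j\le r+w(N_1)\},
$$

and those of larger weight. The latter vanish on $K$ and receive coefficient $0$, so we drop them from $J$. If $r+w(N_1)<1$, then $x_k$ also vanishes on $K$ and the cut is $x_k\le0$. We assume for the rest of this section that $r+w(N_1)\ge1$.

The order of [13] is $M_1,\ M_0^<,\ N_1,\ N_0,\ M_0^>$. Put $z_j=1-x_j$ for $j\in M_1$, and $z_j=x_j$ for the other binary variables, including $k$. Then (3) reads

$$
\sum_{j\text{ binary}}w_jz_j+\sum_{j\in N_0}w_jx_j\le r+\sum_{j\in N_1}w_jx_j. \tag{6}
$$

A *witness* for $j$ is a point of $K_j$ with $x_j>0$ at which the inequality under consideration is tight. A witness prevents any increase of $\alpha_j$. By induction, a valid inequality of the form (5) with a witness for every variable is therefore the lifted cut.

### 3.1 Lifting $M_1$

Start with $C=M_1\cup\{k\}$, whose weight exceeds $r$. Scan $M_1$ in order, deleting $j$ from $C$ whenever the remaining weight still exceeds $r$. At the end,

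$$
w(C)>r,\qquad w(C\setminus\{i\})\le r\quad\text{for all }i\in C.
$$

For $i=k$ this holds because $w(M_1)<r$. Put $\delta=|C|-1$, $\pi_j=1$ on $C$, and $\pi_j=0$ on $M_1\setminus C$.

The cover inequality $\sum\pi_jz_j\le\delta$, that is, $x_k\le\sum_{j\in C\cap M_1}x_j$, is valid when all later variables vanish. For a deleted $j$, the unit vector of $x_j$ is a witness. For a retained $j$, a witness sets $x_k$, $x_j$ and the variables deleted before $j$ to $1$, and all others to $0$.

### 3.2 Lifting $M_0^<$

We use Zemel's recursion [17]. Call $\pi(Z)=\sum_{j\in Z}\pi_j$ the *value* of $Z$. For $0\le v\le\delta+1$, let $W(v)$ be the least weight of a set of variables treated so far whose value is at least $v$. Initially, $W(v)$ is the sum of the $v$ smallest weights in $C$. Validity means that $W(\delta+1)>r$. By the definition of lifting, the next coefficient is

$$
\pi_j=\delta-\max\{v:W(v)\le r-w_j\}\in\{0,\dots,\delta\},
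$$

and a set attaining the maximum, together with $j$, gives a witness. The new table is $\min\{W(v),\,w_j+W((v-\pi_j)^+)\}$, where $t^+=\max\{t,0\}$.

At the end, let $I=\{k\}\cup M_1\cup M_0^<$ and $\lambda=W(\delta+1)-r>0$. Every subset of $I$ of value greater than $\delta$ weighs at least $r+\lambda$. Fix one, $Z^*$, that weighs exactly $r+\lambda$.

The second assertion below is the superlinearity property of [15]. The exchange in its proof is in the spirit of Balas's bounds on lifting coefficients [1].

**Lemma 2.** *Every $Z\subseteq I$ satisfies $w(Z)\ge\lambda\pi(Z)$. If $\pi(Z)>\delta$, then also $w(Z)-r\ge\lambda(\pi(Z)-\delta)$.*

*Proof.* It suffices to show that a set $Z$ of positive value can be replaced by one whose value is smaller by exactly $1$ and whose weight is smaller by at least $\lambda$. Repeating this down to value $0$, or down to value $\delta+1$, gives the two assertions.

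Choose $j\in Z$ with $\pi_j\ge1$, taking $j\in C$ if possible. Choose $T\subseteq C\setminus\{j\}$ with $|T|=\delta$, and $D\subseteq T$ with $|D|=\pi_j-1$. Either $D$ is empty or $Z$ misses $C$, so $D\cap Z=\emptyset$.

The set $(T\setminus D)\cup\{j\}$ has value $\delta+1$, so it weighs at least $r+\lambda$. Since $w(T)\le r$, we get $w_j-w(D)\ge\lambda$. Now replace $j$ by $D$ in $Z$. □

Applying the first assertion to $C\setminus\{k\}$ gives $r\ge\lambda\delta$.

### 3.3 Lifting $N_1$, $N_0$ and $M_0^>$

Let $N'$ be the longest initial segment of $N_1$ whose weight $b=w(N')$ is less than $\lambda$. Put

$$
N''=N_1\setminus N',\qquad \theta=\frac1{\lambda-b},\qquad \varphi(t)=\theta\,(t-b)^+.
$$

The function $\varphi$ is nondecreasing and convex, with $\varphi(0)=0$ and $\varphi(\lambda)=1$. In particular, it is superadditive on $[0,\infty)$.

**Proposition 1.** *Assume $r+w(N_1)\ge1$. For the order above, the lifted cut is*

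$$
\sum_{j\in I}\pi_jz_j+\sum_{j\in M_0^>}\bigl(\delta+\varphi(w_j-r)\bigr)z_j\le\delta+\theta\sum_{j\in N''}w_jx_j. \tag{7}
$$

*It defines a facet of $\operatorname{conv}(K)$ and can be computed with $O((m+n)^2)$ arithmetic operations.*

*Proof.* For validity, take a point of $K$, and let $Z\subseteq I$ and $H\subseteq M_0^>$ be the sets on which $z_j=1$. Put

$$
V=\pi(Z)+(|H|-1)\delta,\qquad U=w(Z)+(|H|-1)r.
$$

If $H=\emptyset$ and $V\le0$, then (7) is immediate. Otherwise $V$ is a nonnegative integer, and $U\ge\lambda V$ by Lemma 2 and $r\ge\lambda\delta$. Hence

$$
V+\sum_{j\in H}\varphi(w_j-r)\ \le\ \varphi\Bigl(U+\sum_{j\in H}(w_j-r)\Bigr)\ \le\ \theta\sum_{j\in N''}w_jx_j .
$$

The first step uses superadditivity and monotonicity. The second holds because, by (6), the argument of $\varphi$ is at most $b+\sum_{j\in N''}w_jx_j$. This proves (7).

The missing witnesses are as follows. Continuous variables that are not mentioned are zero.

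- For $j\in N'\cup N_0$, take a small positive multiple of the unit vector of $x_j$.
- For $j\in N''$, let $z$ be the indicator of $Z^*$ and set $x_i=1$ on $N'$. Choose the variables of $N''$ up to $j$ so that $x_j>0$ and $\sum_{i\in N''}w_ix_i=\lambda-b$. This is possible because the first member of $N''$ weighs at least $\lambda-b$. The right side of (7) is $\delta+1$, and the left side is no smaller.
- For $j\in M_0^>$, let $z$ be the indicator of $\{j\}$. Raise the variables of $N_1$ toward $1$, one after another, until $\sum_{i\in N_1}w_ix_i=w_j-r$.

Thus (7) is the lifted cut. In the coordinates $x_J$ the witnesses form a triangular system, so together with the origin they are $|J|+1$ affinely independent tight points.

The point with $x_j=1$ on $M_1\cup N_1$ and $0$ elsewhere is not tight, because it stays in $K$ when $x_k$ is raised to $1$. Since $\dim\operatorname{conv}(K)\le|J|+1$, the face is a facet.

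Finally, $|J|\le m+n$, and each update of $W$ takes $O(m+n)$ operations. The remaining work is one sort and a constant number of scans. □

*Example 1.* Let $x_1,\dots,x_5$ be binary, let $x_6,x_7,x_8$ be continuous, and take $k=1$ in the row

$$
x_1-0.8x_2-0.2x_3+1.1x_4+1.9x_5-0.1x_6-0.6x_7+0.7x_8=0.5 .
$$

Then $r=1.5$, $C=\{1,2\}$, $\delta=1$, $\pi_4=1$ and $\lambda=0.3$. Further, $N'=\{6\}$, $b=0.1$ and $\theta=5$. The cut is $x_1-x_2+x_4+2.5x_5-3x_7\le0$. □

## 4 Finite Convergence of the Algorithm

Write $u\succeq0$ if the vector $u$ is zero or its first nonzero entry is positive. A sum of such vectors is zero only if every term is zero.

Call a feasible basis *lexicographic* if $(a_{0j},\dots,a_{mj})\succeq0$ for all $j\in J$. Such a basis maximizes $x_0$, because every $a_{0j}$ is nonnegative.

A lexicographic basis exists whenever the LP is feasible. To see this, maximize $\sum_{i=0}^m\varepsilon^ix_i$ by the simplex method, which ends with $\sum_i\varepsilon^ia_{ij}\ge0$ for all $j\in J$. There are finitely many bases, so for small $\varepsilon>0$ these inequalities imply the required condition. The lexicographic dual simplex method used in [13] also returns such a basis.

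The algorithm starts from the LP relaxation of (1) and repeats three steps.

1. If the LP is infeasible, stop. Otherwise find a lexicographic basis, with solution $\bar x$.
2. If $\bar x_0,\dots,\bar x_m$ are all integers, stop and return $\bar x$.
3. Let $k$ be the least index with $\bar x_k$ fractional. If $k=0$, add the cut $x_0\le\lfloor\bar x_0\rfloor$. Otherwise add a lifted cut (5) from row $k$.

Let $R$ be the number of values that $\lfloor cx\rfloor$ takes on the initial LP relaxation. It is finite because the relaxation is bounded.

**Theorem 1.** *Suppose that (1) is infeasible or has an integer optimal value. Whatever lifting orders are used, the algorithm stops after at most $R\,2^m$ cuts, with an optimal solution of (1) or the correct conclusion that $Q=\emptyset$.*

*Proof.* No cut removes a point of $Q$. Lifted cuts are valid by construction, and objective cuts are valid because the optimal value is an integer not exceeding $\bar x_0$. So the answer is correct if the algorithm stops.

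Give each execution of Step 3 the *label*

$$
(\bar x_0,\dots,\bar x_{k-1},\lfloor\bar x_k\rfloor).
$$

The first entry has at most $R$ possible values. When $k\ge1$, the last entry is $0$ and the entries in between are binary. Hence there are at most $R(1+\sum_{k=1}^m2^{k-1})=R\,2^m$ labels. We show that none occurs twice.

Suppose that a later solution $\hat x$ has the same label as $\bar x$. Then $\hat x_i=\bar x_i$ for $i<k$, and $\hat x_k>\lfloor\bar x_k\rfloor$. Moreover, $\hat x$ satisfies the equations (2) and the cut belonging to $\bar x$. For $k=0$ this is already a contradiction.

For $k\ge1$, rows $0,\dots,k-1$ of (2) give

$$
\sum_{j\in J}\hat x_j\,(a_{0j},\dots,a_{k-1,j})=0 .
$$

Every term is $\succeq0$, so every term is zero. Thus, if $\hat x_j>0$, column $j$ vanishes above row $k$. Then $a_{kj}\ge0$ because the basis is lexicographic, and $\alpha_j\ge0$ by Lemma 1. The cut (5) now gives

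$$
\hat x_k\le-\sum_{j\in J}\alpha_j\hat x_j\le0,
$$

which contradicts $\hat x_k>\lfloor\bar x_k\rfloor=0$. □

With the lifting order of Section 3, this is Theorem 7 of [13].

## 5 Conclusions

Finite convergence depends only on the validity of the lifted cuts and on the sign property of Lemma 1, and both follow at once from the definition of lifting. The particular order chosen in [13] serves to make each cut a facet that is cheap to compute, and it may be changed from one iteration to the next without affecting termination. As in [13], the algorithm relies on lexicographic bases and on rounding a suitably scaled objective. The bound on the number of cuts is exponential in $m$ and depends on that scaling.
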